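# An Axiomatic Approach to Link Prediction with Unspecified Monotone Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Zohar (2015) stated axiomatic characterizations of four link prediction functions: distance, reliability, the Katz score and hitting time. Their axioms are templates, and each characterization fills them with the arithmetic of the function being characterized. We leave the operations unspecified. We assume that they are monotone, strictly so for series composition, and that they satisfy Archimedean or continuity conditions.

Up to monotone rescaling, few functions remain. The distance templates, with one splitting axiom added, admit only distances. The reliability templates, on graphs in which only vertices fail, admit only reliability and the most reliable path. The Katz templates admit only Katz scores and distances. The hitting time templates admit three two-parameter families, which include discounted hitting time and the entropy of the walk. The last two results identify a function wherever it is finite, except that in the distance case they do not cover graphs with a relevant cycle of cost exactly zero.

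## 1 Introduction

A link prediction function scores pairs of vertices so that the most promising pairs can be recommended or inspected first. Many such functions are in use, and their performance varies from one network to another (Liben-Nowell and Kleinberg 2007). Some can be justified within a generative model (Sarkar, Chakrabarti, and Moore 2011; Shi and Meyer 2026). The axiomatic approach asks instead which structural assumptions force a given function.

For scores of single vertices this approach is well developed. Altman and Tennenholtz (2005) characterized a PageRank ranking by ordinal axioms, and Wąs and Skibski (2021) characterized feedback centralities, including Katz centrality. For pairs of vertices, Chebotarev and Shamis (1998) compared proximity measures against a list of normative conditions.

The closest work is that of Cohen and Zohar (2015), whose graph operations we use throughout. Their property templates say, for example, that alternative routes are combined by an aggregate $\alpha$, and that graphs in series are combined by an operation $\oplus$. Each of their four theorems fixes these operations: sum and product for Katz, minimum and sum for distance, and so on. Such a theorem does not tell us whether the function is forced by the structure of the axioms or by the arithmetic supplied to them. They proposed other instantiations, and impossibility results, as future work.

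Work on algebraic path problems also starts from given operations (Baras and Theodorakopoulos 2010), and families connecting the classical scores are known (Fita Sanmartín, Damrich, and Hamprecht 2022; van der Burg et al. 2026). We go in the opposite direction and derive the operations from the graph axioms. The algebraic step has close precedents in the characterization of $L^p$ sums (Bohnenblust 1940), the classification of Archimedean semifields (Fritz 2020, Theorem 4.2), and the characterization of value measures (Leinster 2021, Theorem 7.3.4). Those results assume laws such as associativity or a chain rule. Here the laws must first be obtained from graphs, and the conclusion must then be carried back to graphs with cycles.

Our contributions are the following.

- We replace each of the four characterizations by a classification over all monotone operations that meet the regularity conditions of Section 3. For distance (with an added splitting axiom) and for reliability (with vertex failures only), the result is an equivalence. For the Katz and hitting time templates, it identifies the function up to rescaling wherever it is finite, apart from zero-cost cycles in the distance case.
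- We obtain characterizations in which no arithmetic on scores appears. On unweighted graphs, a function with our Katz properties that distinguishes one common neighbor from two ranks as the Katz score, for a unique decay factor, wherever it is finite. No such function is finite everywhere. Three comparisons between small graphs single out hitting time in the same sense.

## 2 Formal Framework

**Graphs.** Graphs are finite and directed, without loops or parallel edges. A *query* is a triple $Q=(G,u,v)$ with $u\ne v$. The vertices other than $u,v$ are *internal*. We use three domains of queries.

- In the *weighted domain*, edge weights $\varepsilon(x,y)$ come from a fixed nonempty set $W$, and $v$ is reachable from $u$. The *walks of $Q$* are all walks from $u$ to $v$. If $|W|=1$, the domain is *unweighted*.
- In the *Markov domain*, edge weights are positive, the weights leaving each non-sink sum to 1, and the random walk from $u$ reaches $v$ with probability 1. The *walks of $Q$* are the walks from $u$ that end at their first visit to $v$. We write $\Pr(\pi)$ for the product of the weights on $\pi$.
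- In the *failure domain*, edges are unweighted, each internal vertex $y$ has a weight $\nu(y)\in[0,1]$, and $v$ need not be reachable.

In the first two domains, the *core* of $Q$ is the query formed by the vertices and edges on its walks. The *simple core* consists of $u$, $v$, and the vertices and edges on simple paths from $u$ to $v$.

A *block* is a query that equals its core and in which $u$ is a source and $v$ is a sink. For blocks $X,Y$, the block $XY$ is obtained from disjoint copies by identifying the sink of $X$ with the source of $Y$. We write $I_s$ for a single edge of weight $s$. We fix one such edge $I$, with weight 1 in the Markov domain, so that $I^k$ is a path with $k$ edges.

The *diamond* $D$ consists of two internally disjoint copies of $I^2$ from $u$ to $v$. In the Markov domain, $D_r$ is the diamond whose first edges have weights $r$ and $1-r$, and $D=D_{1/2}$.

**Link Prediction Functions.** A link prediction function $f$ gives each query a score, with isomorphic queries scored equally. In the first two domains the score lies in $\mathbb R\cup\{\top\}$, where $\top$ denotes divergence, and real scores are called *finite*. In the failure domain the score lies in $[0,1]$.

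A *cost* is a real function $c$ of the edge weight. We write $c(x,y)$ for the cost of an edge and $c(\pi)$ for the total cost of a walk.

**Function 2.1** (Distance). $\mathrm{dist}_c(Q)=\inf_\pi c(\pi)$, over the walks of $Q$. The value is $\top$ if the infimum is $-\infty$.

**Function 2.2** (Reliability). Let $g$ be an increasing homeomorphism of $[0,1]$, and let each internal vertex $y$ survive independently with probability $g(\nu(y))$. Then $\mathrm{rlbty}_g(Q)$ is the probability that some path from $u$ to $v$ survives. The *most reliable path* score $\mathrm{best}_g(Q)$ is the largest survival probability of a single such path, or 0 if there is none.

**Function 2.3** (Katz). $\mathrm{katz}_c(Q)=\sum_\pi e^{-c(\pi)}$, over the walks of $Q$. The value is $\top$ if the sum diverges. In the unweighted domain, $c=-\log\beta$ gives the usual score $\mathrm{katz}^\beta$ (Katz 1953).

**Function 2.4** (Hitting Cost). In the Markov domain, $\mathrm{hit}_c(Q)=\sum_\pi \Pr(\pi)\,c(\pi)$. Hitting time is the case $c=1$.

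We call $f$ a *rescaling* of $F$ if there is a strictly increasing or strictly decreasing $\varphi$ such that, whenever $f(Q)$ is finite, $F(Q)$ is finite and $f(Q)=\varphi(F(Q))$. We call $f$ a rescaling of $\mathrm{dist}_c$ *outside zero cycles* if this holds for all $Q$ whose core has no cycle of cost zero.

## 3 Link Prediction Axioms

Properties 1–7 are the templates of Cohen and Zohar, with the operations left free. The operations $\alpha$ and $\oplus$ need only be defined on arguments that actually occur.

**Pair Graphs.** In the first two domains we do not prescribe the score of an edge.

**Property 1. PAIR GRAPH (PG).** In the weighted and Markov domains, single edges have finite scores. In the failure domain, the graph on $\{u,v\}$ scores 1 if its only edge is $(u,v)$, and 0 if it has no edge.

**Alternatives for Source Vertices.** Raising the score of one available route should not lower the combined score. Suppose that $u$ is a source and that $v$ is reachable from each of its out-neighbors $w_1,\dots,w_k$. The *alternative* $Q_i$ deletes all edges leaving $u$ except $(u,w_i)$. In the Markov domain, the weight $p_i$ of this edge is reset to 1.

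**Property 2. ALTERNATIVES (Alt).** The score $f(Q)$ is finite exactly when all $f(Q_i)$ are. In that case it equals $\alpha(\{f(Q_i)\}_i)$ in the weighted domain, and $\alpha(\{(p_i,f(Q_i))\}_i)$ in the Markov domain. Here $\alpha$ is some function of multisets that does not decrease when any of the scores are raised.

**Series Graphs.** A difference between two graphs should survive when the same graph is attached to both. Let $G$ be the union of graphs $G_1,G_2$ with a single common vertex $w$, where $(G_1,u,w)$ and $(G_2,w,v)$ are queries.

**Property 3. SINK AND SOURCE SERIES (Snk, Src).** The score $f(G,u,v)$ is finite exactly when both parts have finite scores, and then
$$f(G,u,v)=f(G_1,u,w)\oplus f(G_2,w,v).$$
Here $\oplus$ is some operation that is strictly increasing in each argument. Snk requires this when $w$ is a sink of $G_1$, and Src when $w$ is a source of $G_2$.

**Splitting Vertices.** A split adds a copy $y'$ of an internal vertex $y$.

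If $y$ has at least two incoming edges, the *incoming split* along $(x,y)$ redirects this edge to $y'$ and gives $y'$ a copy of every edge leaving $y$. If $y$ has at least two outgoing edges, the *outgoing split* along $(y,z)$ replaces this edge by $(y',z)$ and gives $y'$ a copy of every edge entering $y$.

Weights are inherited, except in an outgoing split in the Markov domain. There, with $r=\varepsilon(y,z)$, the edge $(y',z)$ gets weight 1 and the remaining weights leaving $y$ are divided by $1-r$. An edge of weight $s$ entering $y$ becomes an edge of weight $sr$ entering $y'$ and an edge of weight $s(1-r)$ entering $y$.

**Property 4. INCOMING SPLIT (In-Splt).** Incoming splits preserve $f$.

**Property 5. OUTGOING SPLIT (Out-Splt).** Outgoing splits preserve $f$.

**Removing Vertices.** In the failure domain, the score should be determined by what happens when a vertex works and when it fails. For an internal vertex $y$, the query $Q_{-y}$ deletes $y$. The query $Q_y$ deletes $y$ and joins each of its in-neighbors to each of its out-neighbors, discarding loops and duplicates.

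**Property 6. REMOVING VERTICES (RemV).** For every internal $y$,
$$f(Q)=R_{\nu(y)}\big(f(Q_y),f(Q_{-y})\big).$$
Here $(a,x,z)\mapsto R_a(x,z)$ is some continuous map $[0,1]^3\to[0,1]$ that is nondecreasing in $x$ and $z$. Further, $R_a(x,0)$ is strictly increasing in $x$ for $a>0$, and $R_a(1,0)=a$.

The last equation puts weights and scores on a common scale: a path with one internal vertex scores the weight of that vertex.

**Irrelevant Portions of the Graph.** We use the same relevance functions as Cohen and Zohar.

**Property 7. RELEVANT SUBGRAPH (Rel, SRel).** Rel says that a query has the score of its core. SRel says that it has the score of its simple core.

In the weighted domain, SRel implies Rel.

**Regularity.** The next property says that a strict difference, repeated often enough, outweighs any fixed difference.

**Property 8. ARCHIMEDEAN (Arch).** If $X,Y,Z,Z'$ are blocks with finite scores and $f(X)<f(Y)$, then $f(X^nZ)<f(Y^nZ')$ for some $n\ge1$.

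**Property 9. CONTINUITY (Cont).** In the Markov domain, $r\mapsto f(D_r)$ is finite and continuous on $(0,1)$.

The operations chosen by Cohen and Zohar are admissible in Properties 2, 3 and 6. Arch holds automatically when $\oplus$ is addition, or multiplication of positive scores. Their hitting time axioms give $f(D_r)=2$, and hence Cont.

## 4 Classifying Link Prediction Functions

**Theorem 4.1.** *In the weighted domain, $f$ satisfies PG, Alt, Snk, Out-Splt, SRel and Arch if and only if it is finite everywhere and is a rescaling of $\mathrm{dist}_c$ for some cost $c\ge0$.*

Out-Splt is absent from the list that Cohen and Zohar give for distance. We show below that it is needed once $\alpha$ is free.

**Theorem 4.2.** *In the failure domain, $f$ satisfies PG, RemV and SRel if and only if $g\circ f=\mathrm{rlbty}_g$ or $g\circ f=\mathrm{best}_g$ for some increasing homeomorphism $g$ of $[0,1]$.*

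**Theorem 4.3.** *In the weighted domain, let $f$ satisfy PG, Alt, Snk, Src, In-Splt, Out-Splt, Rel and Arch. Then, for some cost $c$, either $f$ is a rescaling of $\mathrm{katz}_c$, or it is a rescaling of $\mathrm{dist}_c$ outside zero cycles. Conversely, $\mathrm{katz}_c$ and $\mathrm{dist}_c$ have these properties for every $c$.*

**Theorem 4.4.** *In the Markov domain, let $f$ satisfy PG, Alt, Snk, In-Splt, Out-Splt, Rel, Arch and Cont. Then there are $a,b\in\mathbb R$ such that, for $c(p)=a-b\log p$, the function $f$ is a rescaling of one of*
$$\mathrm{hit}_c=\sum_\pi\Pr(\pi)\big(a|\pi|-b\log\Pr(\pi)\big),\qquad \mathrm{katz}_c=\sum_\pi e^{-a|\pi|}\Pr(\pi)^b,$$
*or is a rescaling, outside zero cycles, of*
$$\mathrm{dist}_c=\inf_\pi\big(a|\pi|-b\log\Pr(\pi)\big).$$
*Conversely, all of these functions have the listed properties.*

The first family consists of the linear combinations of hitting time and the trajectory entropy of Ekroot and Cover (1993). The second contains, at $b=1$, the discounted hitting time $\mathbb E[e^{-aT}]$, where $T$ is the time to reach $v$. The third contains distance and the most probable path.

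A few comparisons now identify the classical scores.

**Corollary 4.5.** *In the unweighted domain, let $f$ have the properties of Theorem 4.3, with $f(D)\ne f(I^2)$. Then $f$ is a rescaling of $\mathrm{katz}^\beta$ for a unique $\beta>0$. In particular, $f$ cannot be finite everywhere.*

**Corollary 4.6.** *Let $f$ have the properties of Theorem 4.4. Let $C$ consist of internally disjoint paths of lengths 2 and 4, each chosen with probability $1/2$. If $f(D)=f(I^2)\ne f(I^3)=f(C)$, then $f$ is a rescaling of hitting time.*

We first verify that the listed functions have the properties, and then show that there are no others.

**Verifying the Properties.** The walks of a query are those of its core. In Alt, they are partitioned by their first edge. In Snk and Src, each factors uniquely into a walk of the first part and a walk of the second, at the first or last visit to $w$ respectively.

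After a split, merging $y'$ into $y$ gives a bijection on walks, because the edge before or after each visit determines which copy is used. The bijection preserves the sequence of weights in the weighted domain. In the Markov domain it preserves length and probability, and hence the cost $a|\pi|-b\log\Pr(\pi)$.

These facts give Rel, the splitting properties, and the series properties with $\oplus$ equal to $+$ or $\times$. They also give Alt. For $\mathrm{dist}_c$, $\mathrm{katz}_c$ and $\mathrm{hit}_c$, the aggregates of the scores $x_i$ are
$$\min_i(x_i-b\log p_i),\qquad \sum_i p_i^{\,b}x_i,\qquad \sum_i p_i(x_i-b\log p_i),$$
where the first two are taken with $b=0$ in the weighted domain. PG, Arch and Cont are immediate. If $c\ge0$, the distance is attained on a simple path, which gives SRel. The properties in Theorem 4.1 are preserved by strictly monotone changes of scale.

For $\mathrm{rlbty}$ and $\mathrm{best}$ with $g$ the identity, RemV holds with $R_a(x,z)=ax+(1-a)z$ and $R_a(x,z)=\max(ax,z)$ respectively. For general $g$, conjugate these maps by $g$. PG and SRel are clear.

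**Aggregation Families.** Let $H$ be a closed subgroup of $\mathbb R$. An *aggregation family* assigns a map $A_p:H^k\to H$ to each probability vector $p=(p_1,\dots,p_k)$ with positive entries, subject to four conditions.

- **(A1)** $A_{(1)}(x)=x$, and $A_p(x)$ is unchanged when $p$ and $x$ are permuted together.
- **(A2)** $A_p$ is nondecreasing, and $A_p(x_1+z,\dots,x_k+z)=A_p(x)+z$ for $z\in H$.
- **(A3)** $A_p(x_1,\dots,x_{k-1},A_q(z))=A_{p\circ q}(x_1,\dots,x_{k-1},z_1,\dots,z_m)$, where $p\circ q=(p_1,\dots,p_{k-1},p_kq_1,\dots,p_kq_m)$.
- **(A4)** $\eta(r)=A_{(r,1-r)}(0,0)$ is measurable and locally bounded on $(0,1)$.

Any map satisfying (A2) is 1-Lipschitz in the maximum norm. We classify these families in two steps. The result is a variant of Leinster's theorem on value measures. We prove it here because we have no normalization, only (A4) in place of continuity in $p$, and a group $H$ that may be discrete.

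**Lemma 4.7.** *Let $H\neq\{0\}$. Let $M:H^2\to H$ be symmetric and satisfy (A2), $M(0,0)=0$, and*
$$M(M(a,b),M(c,d))=M(M(a,c),M(b,d)).\tag{1}$$
*Then $M$ is $\min$ or $\max$, or else $H=\mathbb R$ and $M(x,y)$ is either $(x+y)/2$ or $t^{-1}\log\big((e^{tx}+e^{ty})/2\big)$ for some $t\ne0$.*

*Proof.* We have $M(x,x)=x$ and $\min\le M\le\max$. Write $[a,b,c,d]$ for the quantity in (1), which is symmetric in all four arguments.

Suppose that $M(0,d)=0$ for some $d>0$. Then $M(d,2d)=d$. Inside a bracket we may therefore exchange the pair $(0,0)$ with $(0,d)$, and the pair $(d,2d)$ with $(d,d)$. Hence
$$M(0,2d)=[0,0,2d,2d]=[0,d,2d,2d]=[0,d,d,2d]=[0,d,d,d]=0.$$
Iteration and monotonicity give $M(0,s)=0$ for all $s\ge0$, so $M=\min$. If $M(0,d)=d$ for some $d>0$, the same argument applied to $-M(-x,-y)$ gives $M=\max$.

Otherwise, $M(x,y)$ lies strictly between $x$ and $y$ whenever $x\ne y$. Then $H$ is not discrete, so $H=\mathbb R$. We claim that $M$ is strictly increasing in each argument. Suppose that $M(x,z)=M(y,z)$ with $x\ne y$, and put $z'=M(x,z)$. Exchanging $x$ for $y$ twice in the presence of $z$ gives
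$$M(x,z')=[x,x,x,z]=[y,y,x,z]=M(y,z').$$
The iterates of $z\mapsto M(x,z)$ converge monotonically to a fixed point, which must be $x$. By continuity $M(y,x)=M(x,x)=x$, a contradiction.

A continuous, strictly increasing, symmetric and idempotent solution of (1) on $\mathbb R$ has the form $\psi^{-1}((\psi(x)+\psi(y))/2)$, with $\psi$ continuous and strictly monotone. If it commutes with translations, then $\psi$ can be taken to be $x$ or $e^{tx}$. These classical theorems of Aczél and Nagumo (see Aczél 1966) complete the proof. ∎

**Lemma 4.8.** *For every aggregation family there are $s\ne0$ and $b\in\mathbb R$ such that the maps $x\mapsto sA_p(x/s)$ on $(sH)^k$ all have the same one of the following forms:*
$$\text{(sum) }-\log\sum_i p_i^{\,b}e^{-x_i},\qquad \text{(min) }\min_i(x_i-b\log p_i),\qquad \text{(mean) }\sum_ip_i(x_i-b\log p_i).$$
*If $A_p$ depends only on the length of $p$, then the form is (sum) or (min), with $b=0$.*

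*Proof.* If $H=\{0\}$, take (min) with $b=0$. Otherwise let $h=(\frac12,\frac12)$ and $M=A_h-\eta(\frac12)$. By (A1) and (A3), both $A_p\big((A_h(x_i,y_i))_i\big)$ and $A_h(A_p(x),A_p(y))$ equal $A_{(p/2,p/2)}(x,y)$. Thus
$$A_p\big((M(x_i,y_i))_i\big)=M(A_p(x),A_p(y)).\tag{2}$$
Taking $p=h$ gives (1), so Lemma 4.7 applies. A change of sign reduces the case $M=\max$ to $M=\min$. In each remaining case we obtain uniquely determined coefficients $w_i(p)\ge0$.

- *$M$ is an exponential mean.* By (2), $e^{tA_p}$ is a continuous, midpoint-affine function of the variables $e^{tx_i}$, and so it is affine. By (A2) it is homogeneous. Hence $e^{tA_p(x)}=\sum_i w_i(p)e^{tx_i}$.
- *$M=\min$.* For large $N\in H$, the vector $x$ is the coordinatewise minimum of the $k$ vectors $(N,\dots,N,x_i,N,\dots,N)$. Apply (2) and let $N\to\infty$. This gives $A_p(x)=\min_i(x_i+d_i)$, where $d_i=\sup_N A_p(N,\dots,N,0,N,\dots,N)\in(-\infty,\infty]$. Put $w_i(p)=e^{-d_i}$.
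- *$M$ is the arithmetic mean.* By (2) and (A2), $A_p(x)=\sum_i w_i(p)x_i+S(p)$, with $\sum_i w_i(p)=1$.

Now compare coefficients in (A3). Subdividing one entry of $p$ leaves the coefficients of the other entries unchanged. With (A1), this shows that $w_i(p)=w(p_i)$ for a single function $w$ on $(0,1]$. The coefficients of the subdivided entry give $w(rr')=w(r)w(r')$.

In the first two cases $w(\frac12)>0$, since the two coefficients of $A_h$ are equal and cannot both vanish. If $2^{-n}<r$, then $w(r)w(2^{-n}/r)=w(\frac12)^n$, so $w$ is positive everywhere. Also $w(r)\le e^{t\eta(r)}$, respectively $w(r)\le e^{-\eta(r)}$. The additive function $x\mapsto\log w(e^{-x})$ on $[0,\infty)$ is therefore bounded above on an interval, and so it is linear. Hence $w(r)=r^b$. This gives (sum) with $s=-t$, or (min).

In the third case, $w(r)+w(r')=1-w(1-r-r')=w(r+r')$ whenever $r+r'<1$. Since $w\ge0$ and $w(1/n)=1/n$, we get $w(r)=r$. The function $S$ is symmetric and satisfies $S(p\circ q)=S(p)+p_kS(q)$, and $S(r,1-r)=\eta(r)$ is measurable. By the theorem of Lee (1964), these conditions force $S(p)=-b\sum_i p_i\log p_i$ for some $b$. (Lee normalizes $S(h)$, which we can arrange by adding a multiple of Shannon entropy.) This gives (mean).

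Finally, if $A_p$ depends only on the length of $p$, then $w$ is constant on $(0,1)$. This excludes (mean) and forces $b=0$. ∎

**From Graphs to Aggregation Families.** For the next two lemmas, $f$ is defined on the weighted or Markov domain and satisfies PG, Alt, Snk, Out-Splt, Rel and Arch. In the Markov domain it also satisfies Cont. Let $\mathcal B$ be the set of blocks with finite score. It contains the single edges and is closed under products.

**Lemma 4.9.** *There are a map $L:\mathcal B\to\mathbb R$ and an aggregation family $A$, on a group containing $L(\mathcal B)$, with the following properties.*

1. *$L(XY)=L(X)+L(Y)$, and $L(X)\le L(Y)$ if and only if $f(X)\le f(Y)$.*
2. *If the alternatives of $B\in\mathcal B$ have cores $X_1,\dots,X_k$, then $L(B)=A_p(L(X_1),\dots,L(X_k))$.*

*In the Markov domain, $p$ lists the weights leaving the source of $B$. In the weighted domain, $A_p$ depends only on the length of $p$.*

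*Proof.* The product of blocks is associative, so $f(\mathcal B)$ is a totally ordered semigroup under $\oplus$, strictly monotone on both sides. We use the theorem of Alimov (1950; see also Binder 2016), which does not assume commutativity. Such a semigroup embeds in $(\mathbb R,+,<)$ unless it has elements $x<y$ such that $y^n<x^{n+1}$ for all $n\geq 1$, or such that $y^{n+1}<x^n$ for all $n\geq1$.

Let $x=f(X)<y=f(Y)$. Arch with $(Z,Z')=(X^2,Y)$ gives $x^{n+2}<y^{n+1}$ for some $n$, which excludes the first possibility. Arch with $(Z,Z')=(X,Y^2)$ excludes the second. The embedding gives $L$ and part 1. Put $\Lambda=L(\mathcal B)$ and $\lambda=L(I)$.

Given $Y_1,\dots,Y_k\in\mathcal B$, form the block $\mathrm{Fan}_p(Y_1,\dots,Y_k)$ as follows. Identify the sinks of disjoint copies, and add a new source with an edge to each old source. The new edges have weights $p_i$ in the Markov domain, and the weight of $I$ otherwise. The alternatives of the fan have cores $IY_i$. By Alt and Rel, the fan lies in $\mathcal B$, and
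$$A_p(L(Y_1),\dots,L(Y_k))=L(\mathrm{Fan}_p(Y_1,\dots,Y_k))-\lambda$$
is a well-defined nondecreasing map on $\Lambda^k$ that satisfies (A1).

For $Z\in\mathcal B$, the alternatives of $\mathrm{Fan}_p(Y_1,\dots,Y_k)Z$ and of $\mathrm{Fan}_p(Y_1Z,\dots,Y_kZ)$ have the same cores. So $A_p$ commutes with translation by elements of $\Lambda$. Every tuple $x$ from the group $\Lambda-\Lambda$ can be translated into $\Lambda^k$ by some $z\in\Lambda$, and we set $A_p(x)=A_p(x+z)-z$. Two choices $z,z'$ give the same value, as both agree with the choice $z+z'$. The extended map satisfies (A2), so it is Lipschitz and extends to the closure $H$ of $\Lambda-\Lambda$. Both (A1) and (A2) persist.

For (A3), apply $m-1$ outgoing splits to the source of the inner fan in
$$\mathrm{Fan}_p\big(Y_1,\dots,Y_{k-1},\mathrm{Fan}_q(Z_1,\dots,Z_m)\big).$$
The result is $\mathrm{Fan}_{p\circ q}(Y_1,\dots,Y_{k-1},IZ_1,\dots,IZ_m)$. Out-Splt therefore gives (A3) for $x_i=L(Y_i)$ and $z_j=\lambda+L(Z_j)$. Translation and continuity extend it to $H$.

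In the weighted domain $\eta$ is constant. In the Markov domain, $\eta(r)=L(D_r)-2\lambda$ is an increasing function of the continuous function $f(D_r)$. It is thus measurable and bounded on compact sets, which proves (A4).

For part 2, note that $f(X_iI)=f(IX_i)$ by part 1. By Alt and Rel, the blocks $BI$ and $\mathrm{Fan}_p(X_1,\dots,X_k)$ have the same score. Apply $L$ and subtract $\lambda$. ∎

We now multiply $L$ by the constant $s$ from Lemma 4.8, so that $A$ has the form (sum), (min) or (mean). On $\mathcal B$, the score $f$ remains a strictly monotone function of $L$. In the weighted domain, let the cost of an edge be the value of $L$ on that single edge. In the Markov domain, let $c(p)=L(I)-b\log p$.

**Graphs with Cycles.** Incoming splits let us apply Alt at every vertex, including vertices on cycles.

**Lemma 4.10.** *Suppose that $f$ also satisfies In-Splt, and let $B\in\mathcal B$. In case (sum), $\mathrm{katz}_c(B)=e^{-L(B)}$. In case (mean), $\mathrm{hit}_c(B)=L(B)$. In case (min), $\mathrm{dist}_c(B)=L(B)$ provided that $B$ has no cycle of cost zero.*

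*Proof.* Let $B=(G,u,v)$. For $x\ne v$, add to $G$ a new source $x'$ with copies of the edges leaving $x$. Call the resulting query from $x'$ to $v$ by the name $Q^x$, and let $B_x$ be its core. This is a block, and $B_u\cong B$.

Consider the alternative of $Q^x$ along $(x',w)$, and let $J$ be its first edge. It has the same core as the corresponding alternative of $B_x$. If $w=v$, this core is $J$. Otherwise $w$ has incoming edges from both $x$ and $x'$, and the incoming split along $(x',w)$ produces a query with core $JB_w$. So the alternative has score $f(JB_w)$.

It follows that $B_x\in\mathcal B$ implies $B_w\in\mathcal B$ for each out-neighbor $w\ne v$ of $x$. Every vertex is reachable from $u$, so all $B_x$ lie in $\mathcal B$. Put $\ell_x=L(B_x)$ and $\ell_v=0$. By Lemma 4.9, for $x\ne v$ the number $\ell_x$ equals
$$-\log\sum_w e^{-c(x,w)-\ell_w},\qquad \min_w\big(c(x,w)+\ell_w\big),\qquad\text{or}\qquad \sum_w\varepsilon(x,w)\big(c(x,w)+\ell_w\big),$$
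according to the case. Here $w$ ranges over the out-neighbors of $x$. We solve these equations by standard arguments.

In case (sum), the numbers $e^{\ell_x-c(x,w)-\ell_w}$ are positive transition probabilities on the edges of $G$. Every vertex reaches $v$, so this chain is absorbed at $v$ with probability 1. The products along walks telescope, and so $1=e^{\ell_u}\sum_\pi e^{-c(\pi)}$. In particular, the Katz series converges.

In case (min), the reduced costs $c(x,w)+\ell_w-\ell_x$ are nonnegative, so every walk of $B$ costs at least $\ell_u$. Each $x\ne v$ has an outgoing edge of reduced cost zero. Following such edges from $u$, we either close a cycle of cost zero or reach $v$ at cost $\ell_u$.

In case (mean), iterate the equation $n$ times. Then $\ell_u$ is the expected cost of the first $\min(T,n)$ steps of the random walk, plus the expected value of $\ell$ at the vertex reached. Since $\mathbb E[T]<\infty$ and $\ell_v=0$, letting $n\to\infty$ gives $\ell_u=\mathrm{hit}_c(B)$. ∎

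**Proof of Theorem 4.1.** By Lemma 4.8 we are in case (sum) or (min), with $b=0$. We claim that every block $B=(G,u,v)$ lies in $\mathcal B$, and that $L(B)$ is $-\log\sum_\pi e^{-c(\pi)}$ or $\min_\pi c(\pi)$ respectively, where $\pi$ ranges over *simple* paths from $u$ to $v$.

We use induction on the number of vertices. An alternative along $(u,v)$ has the score of a single edge. An alternative along $(u,w)$, with $w\ne v$, is that edge in series with $(G-u,w,v)$. The simple core of the latter query is a smaller block with the same simple paths. SRel, Snk, Alt and Lemma 4.9 now give the claim.

Take the block with edges $(u,y),(y,z),(z,y),(y,v)$, all of weight $s$. Its only simple path from $u$ to $v$ has length 2. After the outgoing split along $(y,v)$ there are two such paths, $uy'v$ and $uyzy'v$, of lengths 2 and 4. Out-Splt excludes case (sum). In case (min) it gives $2c(s)=\min(2c(s),4c(s))$, so $c(s)\ge0$.

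Thus $L=\mathrm{dist}_c$ on blocks. The simple core of every query is a block, so SRel completes the proof. ∎

**Proof of Theorem 4.2.** A query defines a Boolean function of its internal vertices, which tells whether $v$ is reachable through those that survive. Passing to $Q_y$ or $Q_{-y}$ sets the variable $y$ to 1 or 0. With no internal vertices, $f$ equals this Boolean value, by PG and SRel. By induction using RemV, $f$ depends only on the Boolean function and the weights of its variables.

A path with one internal vertex attains any score $x\in[0,1]$. Adding an isolated vertex shows that $R_a(x,x)=x$. Hence variables on which the Boolean function does not depend may be dropped.

Write $\langle\Phi\rangle$ for the score of a series-parallel graph that realizes the formula $\Phi$, naming variables by their weights. Put
$$a*b=\langle a\wedge b\rangle=R_a(b,0),\qquad a\parallel b=\langle a\vee b\rangle=R_a(1,b).$$
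Both operations are continuous, commutative and nondecreasing. They are associative, because $a*(b*c)=\langle a\wedge b\wedge c\rangle$ and $a\parallel(b\parallel c)=\langle a\vee b\vee c\rangle$ are symmetric in $a,b,c$.

The operation $*$ also has identity 1 and is strictly increasing on $(0,1]^2$. Every such operation, called a strict t-norm, satisfies $g(a*b)=g(a)g(b)$ for an increasing homeomorphism $g$ of $[0,1]$ (see Klement, Mesiar, and Pap 2000). Transform both scores and weights by $g$. The properties are preserved, and now $a*b=ab$.

Removing $a$ or $b$ from $\langle(a\wedge c)\vee b\rangle$ gives
$$R_a(c\parallel b,\;b)=(ac)\parallel b.\tag{3}$$
Removing $z$ or $a$ from $\langle z\wedge((a\wedge c)\vee b)\rangle$ gives $zR_a(c\parallel b,b)=R_a(z(c\parallel b),zb)$. As $c$ runs over $[0,1]$, the value $c\parallel b$ covers $[b,1]$. So $R_a$ is homogeneous on $1\ge x\ge y\ge0$. Extend it homogeneously to the cone $x\ge y\ge0$, where it remains continuous and nondecreasing.

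We next study $\parallel$ near zero. For $z\in(0,1]$, let $\rho(z)=(z\parallel z)/z\ge1$. Two applications of (3) give, for $a,b\in(0,1]$,
$$\frac{(az)\parallel(bz)}{z}=R_b\big(R_a(\rho(z),1),\,a\big).\tag{4}$$
In particular $\rho(az)=\Theta_a(\rho(z))$, where $\Theta_a(s)=R_a(R_a(s,1),a)/a$ is nondecreasing in $s\geq1$. Since $\rho(1)=1$, we get $\rho(az)\ge\Theta_a(1)=\rho(a)$. So $\rho$ is nonincreasing.

By homogeneity and continuity, $\Theta_a(s)/s\to R_a(R_a(1,0),0)/a=a$ as $s\to\infty$. Thus $\Theta_{1/2}(s)<s$ for large $s$, whereas $\Theta_{1/2}(\rho(z))=\rho(z/2)\ge\rho(z)$. Hence $\rho$ is bounded and has a finite limit at 0. By (4) and rescaling of $z$, the limit
$$x\boxplus y=\lim_{z\downarrow0}\frac{(xz)\parallel(yz)}{z}$$
exists for all $x,y>0$.

The operation $\boxplus$ is commutative, nondecreasing and homogeneous, and therefore continuous. It satisfies $x\boxplus y\ge\max(x,y)$. By monotonicity and this continuity, the limit is unchanged if $x$ is replaced by a quantity tending to $x$. So associativity passes from $\parallel$ to $\boxplus$. The maps $\log(e^{x_1}\boxplus\dots\boxplus e^{x_k})$ thus form an aggregation family that does not depend on $p$. By Lemma 4.8 and the lower bound on $\boxplus$, either $x\boxplus y=(x^t+y^t)^{1/t}$ with $t>0$, or $\boxplus=\max$.

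Replace $b,c$ in (3) by $bz,cz$, divide by $z$, and let $z\downarrow0$. This gives $R_a(c\boxplus b,b)=(ac)\boxplus b$ for $a\in(0,1]$ and $b,c>0$. In the two cases we obtain
$$R_a(x,y)^t=a^tx^t+(1-a^t)y^t\qquad\text{or}\qquad R_a(x,y)=\max(ax,y).$$
These hold for $x>y>0$ and $a>0$, and by continuity for all $x\ge y\ge0$ and $a\in[0,1]$. In the first case, replace $g$ by $g^t$. We then have the recursion of $\mathrm{rlbty}_g$ or of $\mathrm{best}_g$. Both functions score $Q_y$ at least as high as $Q_{-y}$, so induction on the number of internal vertices completes the proof. ∎

**Proof of Theorem 4.3.** By Lemma 4.8 we are in case (sum) or (min). Given any query $Q$, attach a copy of $I$ before $u$ and another after $v$, and let $B$ be the core of the result. This is a block with the same cycles as the core of $Q$. By Snk, Src and Rel, if $f(Q)$ is finite, then
$$f(B)=(f(I)\oplus f(Q))\oplus f(I)$$
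is finite and is a strictly increasing function of $f(Q)$. Passing from $Q$ to $B$ multiplies $\mathrm{katz}_c$ by a positive constant and adds a constant to $\mathrm{dist}_c$. Lemma 4.10 gives the result. ∎

**Proof of Theorem 4.4.** Replace $Q$ by its core, in which $v$ is a sink, and attach $I$ before $u$. This gives a block $B$ with the same cycles as the core. If $f(Q)$ is finite, then $f(B)=f(I)\oplus f(Q)$. Every walk keeps its probability and gains the cost $a=L(I)$. Lemma 4.10 again gives the result. ∎

**Proof of the Corollaries.** Bundles of internally disjoint paths have finite scores, by PG, Snk, Alt and Rel.

For Corollary 4.5, every $\mathrm{dist}_c$ ties $D$ with $I^2$, so $f$ is a rescaling of some $\mathrm{katz}^\beta$. The comparison of $D$ with $I^2$ fixes the direction of the rescaling. Comparing $m$ paths of length 2 with $n$ paths of length 3 then compares $m/n$ with $\beta$, so $\beta$ is unique. The Katz series diverges on a sufficiently large complete digraph, and there $f=\top$.

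For Corollary 4.6, the tie $f(D)=f(I^2)$ forces $b=1$ for $\mathrm{katz}_c$, and $b=0$ for the other two families. The condition $f(I^2)\ne f(I^3)$ forces $a\ne0$. The last tie would require $(e^{-2a}+e^{-4a})/2=e^{-3a}$ for $\mathrm{katz}_c$, and $\min(2a,4a)=3a$ for $\mathrm{dist}_c$. Both fail when $a\ne0$. This leaves a nonzero multiple of hitting time. ∎

**The Role of the Assumptions.** Four examples explain the form of the theorems.

*Out-Splt is needed in Theorem 4.1.* On unweighted graphs, grow a path from $u$ by choosing uniformly among the edges that keep it extendable to a simple path to $v$. Its expected length satisfies the other properties, with $\alpha$ the average and $\oplus=+$. Parallel paths of lengths 2 and 4 score 3, so they do not tie with $I^2$.

*Arch is needed in Theorem 4.3.* On unweighted graphs, let $d$ be the distance and $m$ the number of shortest paths. The function $d+1/(m+1)$ satisfies the other properties, by the correspondences between walks described above. It is finite everywhere and separates $D$ from $I^2$, so it is a rescaling of neither a Katz score nor a distance.

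*The properties in Theorems 4.3 and 4.4 do not determine where $f$ is finite.* Take any function listed there, and change its value to $\top$ on queries with infinitely many walks. The properties still hold, with the same operations.

*The vertex removal rule of Cohen and Zohar does not extend to failing edges.* Their reliability theorem allows edge probabilities, which are multiplied in series and merged in parallel by $1-(1-p)(1-q)$. Take the edges $(u,x),(x,v),(x,y),(y,v)$, with weight $1/2$ on $(u,x)$ and weight 1 on all other edges and on all vertices. Removing $y$ and then $x$ gives the score $1/2$. The opposite order gives $3/4$. So no function satisfies their axioms on that domain, which is why Theorem 4.2 treats vertex failures only.

## 5 Conclusions and Future Work

Under monotonicity and the regularity conditions of Section 3, the structure of the templates largely determines their arithmetic. Other instantiations of the Katz and reliability templates add only best-path scores. The hitting time templates leave more room: they allow three families, in which the length and the log-probability of a walk may be weighed against each other.

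Several questions remain. We have not determined the possible scores on graphs with zero-cost cycles in the distance cases of Theorems 4.3 and 4.4, nor the possible sets of queries on which a solution is finite. It would also be useful to classify the non-Archimedean solutions, which include tie-breaking rules such as counting shortest paths.
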